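# OBLIQUE RELAXATION FOR LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a consistent system of inequalities in Euclidean space $E_n$,

$$l_i(x)=a_i\cdot x+b_i\geqslant 0\qquad(i=1,\dots,m;\ a_i\neq0),\tag{1.1}$$

and let $M(x)=\max(0,-l_1(x),\dots,-l_m(x))$ be the largest violation at $x$. Attach a direction $d_i$ to each inequality. The *maximal residual method* with factor $\lambda>0$ is

$$x^{(\nu+1)}=x^{(\nu)}+\lambda M_\nu d_{i_\nu},\qquad M_\nu=M(x^{(\nu)}),\tag{1.2}$$

where $i_\nu$ is any index minimizing $l_i(x^{(\nu)})$. Throughout, $R$ is the distance from $x^{(0)}$ to the set of solutions.

Agmon (**2**) treated orthogonal projection: $d_i=a_i$, $|a_i|=1$, $\lambda=1$. He proved that the iterates tend to a solution $x$ and that $|x^{(\nu)}-x|\leqslant 2R(1-\mu^2)^{\nu/2}$, where $\mu>0$ depends on the $a_i$ alone. He deduced that Southwell's relaxation solves a consistent system $Gy+b\geqslant0$ whenever $G$ is symmetric and positive semi-definite.

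His argument rests on the fact that an orthogonal step approaches every solution, as do the later ones of Motzkin and Schoenberg (**15**), Goffin (**9**) and Mandel (**13**). This fact is lost when $G$ is not symmetric, or when the normals are replaced by other directions. For *equations* there are sufficient conditions that cover such cases: generalized diagonal dominance (Frommer and Szyld, **8**) and, for random order, a mean square contraction condition (Lorenz, Rose and Schöpfer, **12**). We know of no corresponding theory for inequalities. Our object is to determine for which directions Agmon's theorem remains true, and what becomes of its rate.

The principal result (§3) concerns directions $d_i=a_i+Sa_i$, where $|a_i|=1$ and $S$ is one skew-symmetric matrix with $\|S\|\leqslant\tan\phi$. Each direction then deviates from its normal by at most the angle $\phi$. For fixed $0<\phi<\pi/2$ and a suitable factor $\lambda$, the number of steps needed to halve $M$, in the worst case over all $m$ and $n$, has the exact order

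$$\mu^{-2\pi/(\pi-2\phi)}\qquad(\mu\to0).\tag{1.3}$$

Thus Agmon's exponent 2 becomes 4 at $45^\circ$ and 6 at $60^\circ$. As long as the largest violation selects the direction, no choice of step lengths does better.

In §4 the directions are arbitrary. We prove that a linear rate, uniform over all consistent right-hand sides, holds for small $\lambda$ if and only if the following condition is met.

(C) *Whenever a non-empty subsystem $a_i\cdot z>0$ $(i\in I)$ is solvable, it has a solution which is a non-negative combination of the $d_i$ $(i\in I)$.*

Our bound on the number of steps involves $m$ and a constant $\gamma$ which takes the place of $\mu^2$. It is polynomial in $1/\gamma$ for fixed $m$, and polynomial in $m$ for fixed $\gamma$. In §5 we show that Agmon's theorem on $Gy+b\geqslant0$ holds, with full steps, for a symmetric matrix with positive diagonal exactly when the matrix is copositive-plus. In §6 we show that, under (C) alone, no factor which is only polynomially small in $m$ and $1/\gamma$ is always safe.

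Several ideas come from other subjects. The weighting of past iterates in §3 is the multiplier method of Zames and Falb (**21**), which Lessard, Recht and Packard (**11**) applied to optimization; we use a multiplier of fractional order. Conditions like (C) govern oblique reflection in continuous time (**3**; **5**). The first estimate in §4 adapts the analysis of fictitious play by Robinson (**18**) and Shapiro (**19**). The second uses the fact that a long word is locally repetitive at some scale (compare **7**). The nested cycles of §6 were suggested by slow examples of fictitious play (**6**; **20**; see also **1**).

**2. Definitions and lemmas.** A non-empty set $I$ of indices is *admissible* if $a_i\cdot z>0$ $(i\in I)$ has a solution. Non-empty subsets of admissible sets are admissible. If (1.1) is consistent, the inequalities violated at an exterior point form an admissible set. Write $\Delta_I$ for the set of probability vectors supported in $I$, and put

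$$G=(g_{ij})=(a_i\cdot d_j),\qquad \mu=\min_I\min_{w\in\Delta_I}\Big|\sum w_ia_i\Big|,\qquad \gamma=\min_I\min_{w\in\Delta_I}\max_{i\in I}(Gw)_i,$$

where $I$ runs over the admissible sets. Clearly $\mu>0$. For unit normals it is Agmon's constant, written in the manner of (**17**). The first lemma is the error bound of Agmon and Hoffman (**10**). The second is a standard fact about completely-S matrices (**4**).

LEMMA 2.1. *If* (1.1) *is consistent, the distance from $x$ to the solutions is at most $M(x)/\mu$.*

*Proof.* Let $x'\neq x$ be the nearest solution. Then $x'-x=\sum_{i\in I}w_ia_i$ with $w_i>0$ and $l_i(x')=0$ on $I$. By Carathéodory's theorem these $a_i$ may be taken independent, so that $I$ is admissible. Hence

$$|x'-x|^2=-\sum w_il_i(x)\leqslant M(x)\sum w_i\leqslant M(x)\,|x'-x|/\mu .$$

LEMMA 2.2. *Condition* (C) *holds if and only if $\gamma>0$.*

*Proof.* Condition (C) says that for each admissible $I$ some $w'\in\Delta_I$ has $Gw'>0$ on $I$. Suppose that this holds and that $\gamma\leqslant0$. Choose $w\geqslant0$ with a minimal admissible support $I$ such that $Gw\leqslant0$ on $I$. Subtract the largest multiple of $w'$ which leaves a non-negative vector $w''$. Then $Gw''<0$ on $I$, so $w''\neq0$, and its support is smaller than $I$. This contradiction shows that (C) implies $\gamma>0$.

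Now keep the family of admissible sets fixed. By the minimax theorem, $\gamma>0$ for a matrix is equivalent to (C) for its transpose. The implication just proved, applied to $G^T$, therefore gives the converse.

For $0<\phi<\pi/2$ we shall always write

$$\beta=2\phi/\pi,\qquad\alpha=1-\beta .$$

The next lemma replaces the approach of the iterates to the solutions.

LEMMA 2.3. *Let $B=\mathrm{Id}+S$, where $S$ is skew-symmetric and $\|S\|\leqslant\tan\phi$. Let $0<r<1$, $\delta=1-r$ and $\epsilon=(\alpha\delta/3)^\beta$. There is a sequence $1=k_0\geqslant k_1\geqslant\cdots$ with limit $\epsilon$ such that*

$$\sum_{j\geqslant0}k_jr^{2j}\leqslant\frac{7\epsilon}{\alpha(1-r^2)},\tag{2.1}$$

*and such that every finite sequence of vectors $p_0,p_1,\dots$ satisfies*

$$\sum_\nu r^{2\nu}\sum_{j\leqslant\nu}k_{\nu-j}\;p_\nu\cdot Bp_j\ \geqslant\ \frac{\epsilon}{2\pi}\Big|\sum_\nu r^{2\nu}p_\nu\Big|^2.\tag{2.2}$$

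*Proof.* Put $\rho=1-\alpha\delta/3$ and

$$k(z)=\sum k_jz^j=\frac{(1-\rho z)^\beta}{1-z}.$$

The Taylor coefficients of the numerator are negative after the first, and the $k_j$ are their partial sums. So $k_j$ decreases to $(1-\rho)^\beta=\epsilon$. Inequality (2.1) follows from $1-\rho r^2\leqslant7\delta/3$.

Let $|z|=r$ and $\zeta=1-z$, so that $\operatorname{Re}\zeta\geqslant\delta$. We have $1-\rho z=\rho(\zeta+\sigma)$ with $\sigma=(1-\rho)/\rho\leqslant\alpha\delta/2$. Let $\psi,\psi'\in(0,\pi/2]$ be the angles which $\zeta$ and $\zeta+\sigma$ make with the imaginary axis. The concavity of the arc tangent gives $\psi\leqslant\psi'\leqslant(1+\alpha/2)\psi$. Since $|\arg k(z)|=(\frac\pi2-\psi)-\beta(\frac\pi2-\psi')$, we obtain

$$\frac\pi2-\phi-|\arg k(z)|=\psi-\beta\psi'\geqslant\frac{\alpha\psi}2 .$$

Moreover $\cos\phi\leqslant\alpha\pi/2$, $|k(z)|\geqslant\epsilon/|\zeta|$ and $\sin\psi\geqslant\delta/|\zeta|$. Therefore

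$$\operatorname{Re}k-\tan\phi\,|\operatorname{Im}k|=\frac{|k|\sin(\psi-\beta\psi')}{\cos\phi}\geqslant\frac{|k|\sin\psi}{\pi}\geqslant\frac{\epsilon}{2\pi}\,\frac{1-r^2}{|1-z|^2}.\tag{2.3}$$

Put $F(z)=\sum r^\nu p_\nu z^\nu$. By Parseval's formula, the left side of (2.2) is the mean over $t$ of

$$\operatorname{Re}\big[k(re^{it})\,F(e^{it})^*BF(e^{it})\big].$$

The number $F^*BF$ has real part $|F|^2$, and its imaginary part is at most $\tan\phi\,|F|^2$ in modulus. By (2.3) the mean is at least $\epsilon/2\pi$ times the Poisson integral of $|F|^2$ at the point $r$. As $|F|^2$ is subharmonic, this integral is at least $|F(r)|^2$. This proves (2.2).

A real square matrix $G$ will be called *$\phi$-sectorial* if $|\operatorname{Im}w^*Gw|\leqslant\tan\phi\operatorname{Re}w^*Gw$ for all complex $w$.

LEMMA 2.4. *A $\phi$-sectorial matrix with unit diagonal has the form $A(\mathrm{Id}+S)A^T$, where $A$ has unit rows, $S$ is skew-symmetric and $\|S\|\leqslant\tan\phi$.*

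*Proof.* The symmetric part $H$ is positive semi-definite. Write $H=AA^T$ with $A$ of full column rank. Taking $w=u+iv$ gives

$$2|u\cdot(G-H)v|\leqslant\tan\phi\,(|A^Tu|^2+|A^Tv|^2).$$

Rescaling $u$ and $v$, we get $|u\cdot(G-H)v|\leqslant\tan\phi\,|A^Tu|\,|A^Tv|$. So this skew form depends only on $A^Tu$ and $A^Tv$, and it defines $S$.

**3. Oblique projection at a given angle.** In this section $|a_i|=1$ and $d_i=Ba_i$, with $B$ as in Lemma 2.3. If $B$ is any matrix with positive definite symmetric part, and the inequalities are scaled so that $a_i\cdot Ba_i=1$, a linear change of variables leads to this case.

THEOREM 3. *Let $0<\phi<\pi/2$.*

(i) *Put*

$$T=\Big\lceil\Big(\frac{480}{\alpha\mu^2}\Big)^{1/\alpha}\Big\rceil,\qquad\lambda=\frac{\alpha}{12}\,T^{-\beta},$$

*where $\mu$ may be replaced by any positive lower bound for it. For every consistent system* (1.1) *and every $x^{(0)}$, the method* (1.2) *gives $M_\nu\leqslant M_0/2$ for some $\nu\leqslant40T/\alpha$. The iterates tend to a solution $x$, and*

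$$|x^{(\nu)}-x|\leqslant KR\,e^{-\alpha\nu/(56T)},\tag{3.1}$$

*where $K$ depends only on $\phi$ and $\mu$.*

(ii) *For every $m$ there are a consistent system of $m$ inequalities with $\mu^2\geqslant\frac12\beta m^{-\alpha}$, a skew-symmetric $S$ with $\|S\|\leqslant\tan\phi$, and a starting point, with the following property. Every procedure which moves along $d_i$ for a most violated inequality has $M_\nu>M_0/2$ for all $\nu<m$, whatever its step lengths.*

Since $2/\alpha=2\pi/(\pi-2\phi)$, the two parts together give (1.3).

*Proof of* (i). We may assume $M_0>0$. Take $r=1-1/T$ in Lemma 2.3. Then

$$\lambda\leqslant\epsilon/4,\qquad\lambda\mu^2T\geqslant40,\qquad 1/T\leqslant1-r^2\leqslant2/T.\tag{3.2}$$

Put $c=\alpha/28$ and $e_\nu=M_\nu^2-(1-c)M_0^2$. Suppose that $1\leqslant N\leqslant T$ and that $e_\nu\geqslant0$ for all $\nu<N$. We shall estimate

$$\Sigma=\sum_{\nu<N}r^{2\nu}M_\nu^2 .$$

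Let $p_\nu=\lambda M_\nu a_{i_\nu}$, so that $x^{(\nu+1)}-x^{(\nu)}=Bp_\nu$. For $\nu<N$ and any point $x'$ we have $M(x')\geqslant-l_{i_\nu}(x')=M_\nu+a_{i_\nu}\cdot(x^{(\nu)}-x')$. Hence

$$\tfrac12\lambda\big(M_\nu^2-M(x')^2\big)\leqslant\lambda M_\nu\big(M_\nu-M(x')\big)\leqslant-p_\nu\cdot(x^{(\nu)}-x').\tag{3.3}$$

Let $x^*$ be the solution nearest to $x^{(0)}$, and put $x^{(j)}=x^{(0)}$ for $j<0$. Add the inequalities (3.3) for $x'=x^{(\nu-j)}$, $j\geqslant1$, with weights $k_j-k_{j+1}$, and for $x'=x^*$ with weight $\epsilon$. The result is

$$\frac\lambda2\Big[\epsilon M_\nu^2+\sum_{j\geqslant1}(k_j-k_{j+1})(e_\nu-e_{\nu-j})\Big]\leqslant-\sum_{0\leqslant j<\nu}k_{\nu-j}\,p_\nu\cdot Bp_j-\epsilon\,p_\nu\cdot(x^{(0)}-x^*).$$

Multiply by $r^{2\nu}$ and sum over $0\leqslant\nu<N$. Put $P=\sum_{\nu<N}r^{2\nu}p_\nu$. Since $p_\nu\cdot Bp_\nu=\lambda^2M_\nu^2$, inequality (2.2) bounds the resulting right side by

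$$\lambda^2\Sigma-\frac\epsilon{2\pi}|P|^2+\epsilon R|P|\leqslant\lambda^2\Sigma+\frac\pi2\,\epsilon R^2 .$$

On the left, the $e_\nu$ are non-negative and equal $cM_0^2$ for $\nu\leqslant0$. So for each $j\geqslant1$,

$$\sum_{0\leqslant\nu<N}r^{2\nu}(e_\nu-e_{\nu-j})\geqslant-cM_0^2\sum_{0\leqslant\nu<j}r^{2\nu}.$$

With the weights $k_j-k_{j+1}$, these terms add up to at least $-cM_0^2\sum k_\nu r^{2\nu}$. By (2.1) we conclude that

$$\frac{\lambda\epsilon}2\Big(\Sigma-\frac{M_0^2}{4(1-r^2)}\Big)\leqslant\lambda^2\Sigma+\frac\pi2\,\epsilon R^2 .$$

Using (3.2) and $R\leqslant M_0/\mu$, we obtain

$$(1-r^2)\,\Sigma\leqslant\Big(\frac12+\frac\pi{10}\Big)M_0^2<0.82\,M_0^2.\tag{3.4}$$

If $N=T$, the left side is at least $\frac{27}{28}(1-e^{-2})M_0^2>0.83\,M_0^2$, which is impossible. Hence there is a first index $N<T$ with $M_N^2<(1-c)M_0^2$.

Call these $N$ steps a stage. Inequality (3.4) holds for this $N$, and $r^{2\nu}\geqslant e^{-2}$ for $\nu<T$. By Schwarz's inequality, $\sum_{\nu<N}M_\nu\leqslant3TM_0$. The path traced in the stage therefore has length at most $3\lambda TM_0\sec\phi$.

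Now start again from $x^{(N)}$, and so on. After $s$ stages the largest violation is at most $e^{-cs/2}M_0$, so it is halved within $40/\alpha$ stages. The bounds for the path lengths form a geometric series, and $M_0\leqslant R$. This gives the convergence and (3.1).

*Proof of* (ii). Write $(1-z)^{-\beta}=\sum c_jz^j$. Let $G$ be the $m\times m$ matrix with $g_{ij}=c_{j-i}$ for $j\geqslant i$ and $g_{ij}=0$ for $j<i$. Then

$$w^*Gw=\frac1{2\pi}\int_0^{2\pi}(1-e^{it})^{-\beta}\,\Big|\sum_jw_je^{-ijt}\Big|^2dt .$$

The first factor is integrable, and its argument lies between $-\phi$ and $\phi$. So $G$ is $\phi$-sectorial. Lemma 2.4 supplies unit vectors $a_i$ and a matrix $S$ with $a_i\cdot d_j=g_{ij}$. As $G$ is non-singular, the $a_i$ are independent and (1.1) is consistent for every $b$.

The $c_j$ decrease, and

$$c_m=\frac\beta m\prod_{j=1}^{m-1}\Big(1+\frac\beta j\Big)\geqslant\frac\beta m\prod_{j=1}^{m-1}\Big(1+\frac1j\Big)^\beta=\beta m^{-\alpha}.$$

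Every product $a_i\cdot a_j=\frac12(g_{ij}+g_{ji})$ is thus at least $\frac12\beta m^{-\alpha}$, and hence so is $\mu^2$.

Take $x^{(0)}=0$ and $b_i=-2+i/m$. The initial violations decrease strictly with $i$, and a step along $d_j$ does not alter $l_i$ for $i>j$. By induction, the first $\nu$ steps use only indices at most $\nu$. For $\nu<m$ the last violation is therefore still 1, whereas $M_0<2$. This completes the proof.

**4. Arbitrary directions.** We now drop the assumptions of §3. We suppose only that $m\geqslant2$ and $|g_{ij}|\leqslant1$. The latter can be arranged by shortening all the $d_j$ in the same ratio.

THEOREM 4. (i) *Suppose that* (C) *holds and that*

$$0<\lambda\leqslant\max\Big\{(\gamma/16)^m,\ \ m^{-C\gamma^{-1}\log^2(2/\gamma)}\Big\},\tag{4.1}$$

*where $C$ is a sufficiently large absolute constant. For every consistent system* (1.1) *and every $x^{(0)}$, the iterates* (1.2) *tend to a solution $x$, and*

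$$M_\nu\leqslant2M_0\theta^\nu,\qquad|x^{(\nu)}-x|\leqslant KR\,\theta^\nu,\qquad\theta=e^{-\lambda\gamma/64},\tag{4.2}$$

*where $K$ depends only on the $a_i$ and $d_i$.*

(ii) *Suppose that* (C) *fails, and let $\Lambda>0$. For every $N$ there are a consistent $b$ and a starting point, with $M_0=1$ and $R$ bounded independently of $N$, such that $M_N\geqslant1$ for every procedure whose steps are $td_i$ with $l_i(x^{(\nu)})<0$ and $0\leqslant t\leqslant\Lambda M_\nu$. In particular no factor $\lambda$ gives an estimate $|x^{(\nu)}-x|\leqslant KR\theta^\nu$, with $x$ a solution and with $K$ and $\theta<1$ independent of $b$.*

*Proof of* (i). By Lemma 2.2, $0<\gamma\leqslant1$. By homogeneity assume $M_0=1$. Join the iterates by a polygon $x(t)$ with velocity $d_{i(t)}$, so that step $\nu$ lasts a time $\lambda M_\nu$. The functions $u_i(t)=-l_i(x(t))$ and $M(t)=M(x(t))$ have Lipschitz constant 1.

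On $[0,\frac13]$ we therefore have $\frac23\leqslant M(t)\leqslant\frac43$. A step beginning there lasts at least $2\lambda/3$ and at most $h=4\lambda/3$, and

$$u_{i(t)}(t)\geqslant M(t)-2h.\tag{4.3}$$

Every index used in this interval is violated at $t=0$, so these indices form an admissible set. We claim that

$$M(\tfrac13)\leqslant1-\gamma/48.\tag{4.4}$$

*First case: $\lambda\leqslant(\gamma/16)^m$.* Let $q$ maximize $\Phi(t)=M(t)+\gamma t/2$ on $[0,\frac13]$. If $q=0$, (4.4) is clear. Otherwise order the indices used before $q$ by their last use, the most recent first. Let these last uses end at the times $q-\tau_j$, where $0=\tau_1<\dots<\tau_s$, and put $\tau_{s+1}=q$.

Exactly the first $j$ indices are used in $[q-\tau_{j+1},q]$. By (4.3) each of them has $u_i(q)\geqslant M(q)-2h-2\tau_j$. By the definition of $\gamma$, one of them has $u_i(q)\leqslant M(q-\tau_{j+1})-\gamma\tau_{j+1}$. Consequently

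$$0\leqslant\Phi(q)-\Phi(q-\tau_{j+1})\leqslant2(h+\tau_j)-\tfrac12\gamma\tau_{j+1}.$$

This gives $h+\tau_{j+1}\leqslant(5/\gamma)(h+\tau_j)$. The case $j=s$ now yields

$$\Phi(\tfrac13)\leqslant\Phi(q)\leqslant1+2(5/\gamma)^{m-1}h\leqslant1+\gamma/12,$$

and (4.4) follows.

*Second case: $\lambda$ is at most the second number in* (4.1). Let $P$ be the least even integer with $P\geqslant8/\gamma$. Put $L=\lceil64\gamma^{-1}\log m\rceil$ and $N=P^L$, and let $s$ be the least integer with $(3/4)^s\leqslant\gamma/64$. If $C$ is large enough, then

$$\lambda\leqslant\gamma^2/(4096N^{s+1}).\tag{4.5}$$

Divide an interval $J\subset[0,\frac13]$ of length $\ell$ into $P$ equal pieces. Call $J$ *steady* if there is a piece $J'$ in its second half such that the indices not used in $J'$ occupy a time at most $\gamma\ell/16$ in $J$.

We first show that, given any interval, there is a $j<L$ such that at least half of its $P^j$ equal parts are steady. Let $\pi_J$ be the distribution of $i(t)$ over $J$. The entropy of $\pi_J$ exceeds the mean entropy of the $\pi_{J'}$ by the mean, over the pieces $J'$, of

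$$\sum_i\pi_{J'}(i)\log\frac{\pi_{J'}(i)}{\pi_J(i)}\ \geqslant\ -\log\pi_J(\operatorname{supp}\pi_{J'})\ \geqslant\ 0 .$$

If $J$ is not steady, this quantity exceeds $\gamma/16$ for half of the pieces, so its mean exceeds $\gamma/32$. Were our assertion false, each of $L$ successive subdivisions would lower the mean entropy by more than $\gamma/64$. This is impossible, because entropies lie between $0$ and $\log m$.

Define the *excess* of $[t,t']$ as $M(t')-M(t)+\gamma(t'-t)/8$. It is additive, and it is at most twice the length. Let $J$ be a steady interval beginning at $t_0$, of length $\ell\geqslant16h/\gamma$. Let $I$ be the set of indices used in its piece $J'$, and let $t_1$ be the end of $J'$.

In $[t_0,t_1]$ the indices of $I$ occupy a time at least $\ell/2-\gamma\ell/16$, and the others at most $\gamma\ell/16$. By the definition of $\gamma$ and $|g_{ij}|\leqslant1$, some $i\in I$ has $u_i(t_1)\leqslant M(t_0)-3\gamma\ell/8$. Choose $t_2\in J'$ with $i(t_2)=i$. By (4.3),

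$$M(t_2)\leqslant u_i(t_1)+\ell/P+2h\leqslant M(t_0)-\gamma\ell/8 .$$

So the initial part $[t_0,t_2]$, which is at least half of $J$, has non-positive excess.

Call an interval *long* if its length is at least $16hN/\gamma$. We have shown that from a long interval one can remove a quarter of its length, in parts of non-positive excess, leaving at most $N$ intervals. Start from $[0,\frac13]$ and apply this operation $s$ times to all long intervals present. By (4.5), what remains has total length at most

$$\tfrac13(3/4)^s+16hN^{s+1}/\gamma\leqslant\gamma/96 .$$

The excess of $[0,\frac13]$ is therefore at most $\gamma/48$, which is (4.4).

In both cases $h\leqslant\gamma/192$. The first iterate reached at or after time $\frac13$ thus has $M\leqslant1-\gamma/64$. It is reached within $1/\lambda$ steps and before time $\frac12$, and the earlier iterates have $M\leqslant\frac43$. Repeating the argument from this iterate gives the first estimate of (4.2). It also gives $\sum_{j\geqslant\nu}\lambda M_j\leqslant32M_\nu/\gamma$. The convergence and the second estimate follow, since $M_0\leqslant R\max|a_i|$.

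*Proof of* (ii). Let $I$ be an admissible set for which (C) fails, and fix $z$ with $a_i\cdot z\geqslant1$ on $I$. Take $x^{(0)}=0$ and $b_i=-1$ on $I$. Take the other $b_i$ greater than $(1+\Lambda)^N$, and so large that $z$ is a solution. Then $R\leqslant|z|$.

We have $M_\nu\leqslant(1+\Lambda)^\nu$, so the first $N$ coefficients $t$ add up to less than $(1+\Lambda)^N$. No inequality outside $I$ becomes violated in these steps. Hence $x^{(N)}$ is a non-negative combination of the $d_i$, $i\in I$. By the choice of $I$, some $i\in I$ has $a_i\cdot x^{(N)}\leqslant0$, and $M_N\geqslant1$. This completes the proof.

The number of steps cannot be bounded in terms of $\gamma$ alone. If $G$ is the upper triangular matrix of ones, then $\gamma=1$, while the argument for Theorem 3(ii) shows that $m$ steps may be needed to halve $M$.

**5. The relaxation method with a general matrix.** Let $G$ be a real square matrix with positive diagonal, and consider

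$$L_i(y)=\sum_jg_{ij}y_j+b_i\geqslant0\qquad(i=1,\dots,m).\tag{5.1}$$

The relaxation method with factor $\omega$ selects a most violated inequality $i$ and increases $y_i$ by $-\omega L_i(y)/g_{ii}$. This is (1.2) with the rows of $G$ as normals and with directions along the axes. Theorem 4 therefore decides, for every such $G$, whether small factors give a uniform linear rate.

If $G$ is $\phi$-sectorial with unit diagonal, Lemma 2.4 and the substitution $x=(\mathrm{Id}+S)A^Ty$ turn the method into that of §3, with the same residuals. With the factor of Theorem 3(i), the $M_\nu$ of a consistent system decay at the rate found there, and so the $y^{(\nu)}$ converge at that rate. Every matrix with positive definite symmetric part is sectorial for some $\phi$.

For symmetric matrices the factor need not be small. Recall that a symmetric $G$ is *copositive-plus* if $w\cdot Gw\geqslant0$ for all $w\geqslant0$, with equality only when $Gw=0$. This class contains the positive semi-definite matrices and many indefinite ones. Mangasarian (**14**) used it in a sufficient condition for iterations on complementarity problems. The next theorem is the counterpart for inequalities of the Ostrowski–Reich theorem (**16**). Its estimate (5.2) is that of Agmon's Theorem 5.

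THEOREM 5. *Let $G$ be symmetric with positive diagonal, and let $0<\omega<2$. The following are equivalent.*

(a) *$G$ is copositive-plus.*

(b) *There are $K$ and $\theta<1$ such that, for every consistent system* (5.1) *and every $y^{(0)}$, the iterates tend to a solution $y$ and*

$$|y^{(\nu)}-y|\leqslant K|y^{(0)}-y|\,\theta^\nu.\tag{5.2}$$

*If* (a) *holds and $|g_{ij}|\leqslant1$, one may take $\theta^2=1-\omega(2-\omega)\gamma$, where $\gamma$ is formed with the rows of $G$ as normals and the coordinate vectors as directions.*

*Proof.* Scale $G$ and $b$ so that $|g_{ij}|\leqslant1$. By Gordan's theorem, a set is inadmissible exactly when it supports a vector $z\geqslant0$, $z\neq0$, with $Gz=0$. Subtracting such vectors repeatedly, we can write any $w\geqslant0$ as

$$w=w'+z,\qquad w',z\geqslant0,\quad Gz=0,\tag{5.3}$$

where $w'$ is zero or has admissible support.

Next, $\gamma$ is the minimum of $w\cdot Gw$ over the admissible simplices $\Delta_I$. Indeed $\max_{i\in I}(Gw)_i\geqslant w\cdot Gw$, and at a minimizing $w$ we have $(Gw)_i=w\cdot Gw$ throughout its support. Hence $w\cdot Gw\geqslant\gamma(\sum w_i')^2$ in (5.3), and $\gamma>0$ implies (a). Conversely, under (a) the form cannot vanish on an admissible simplex, so $\gamma>0$. Thus (a) is equivalent to (C).

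Assume (a), and put $f(y)=\frac12y\cdot Gy+b\cdot y$. For $z$ as in (5.3), the number $z\cdot L(y)$ does not depend on $y$, and it is non-negative by consistency. So for $w\geqslant0$,

$$f(y^{(\nu)})-f(y^{(\nu)}+w)\leqslant M_\nu\sum w_i'-\tfrac12\gamma\Big(\sum w_i'\Big)^2\leqslant\frac{M_\nu^2}{2\gamma}.$$

The coordinates of the iterates never decrease. Hence the total decrease $E_\nu$ of $f$ from step $\nu$ onwards is at most $M_\nu^2/(2\gamma)$. Step $\nu$ alone lowers $f$ by at least $\frac12\omega(2-\omega)M_\nu^2$. Therefore $E_{\nu+1}\leqslant\theta^2E_\nu$, and $M_\nu\leqslant K'M_0\theta^\nu$ with $K'$ depending only on $G$ and $\omega$. Summing the steps gives convergence to a solution $y$. Since $M_0\leqslant\sqrt m\,|y^{(0)}-y|$, we obtain (5.2).

Assume (b), and choose $\nu_0$ with $K\theta^{\nu_0}\leqslant\frac12$. Then $|y^{(0)}-y|\leqslant2|y^{(\nu_0)}-y^{(0)}|\leqslant K''M_0$, with $K''$ independent of $b$. By (5.2), $M_\nu/M_0$ tends to zero uniformly. Theorem 4(ii) shows that (C) holds, and the proof is complete.

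**6. Systems which require a very small factor.** We finally show that both exponents in (4.1) must grow.

THEOREM 6. *Let $k\geqslant3$ be an integer, let $Q\geqslant2$, and let $24k^2Q^{1-k}\leqslant\lambda\leqslant1$. There is a consistent system of at most $2k^3$ inequalities in $2k+2$ unknowns, depending on $\lambda$, with directions satisfying*

$$|g_{ij}|\leqslant1,\qquad\gamma\geqslant1/(400Qk^4),$$

*and there is a starting point from which* (1.2) *gives $M_\nu\to\infty$, however ties are resolved.*

*Proof.* The unknowns are $t$ and the members of $X_k$, where $X_0=\{x_0\}$ and $X_r=X_{r-1}\cup\{y_r,z_r\}$. Put

$$\omega=\frac\lambda2,\quad\eta=\frac1{100Qk^4},\quad\kappa=\frac\eta8,\quad\epsilon=\frac1{8k},\quad\rho_r=\Big(1+\frac1r\Big)\epsilon\omega .$$

The inequalities are $\eta t-\varphi\geqslant0$, where $\varphi$ runs over the following linear forms. The *principal* forms are $x_0$, of level 0, and $y_r,z_r$, of level $r$. The *auxiliary* forms of level $r\geqslant2$ are

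$$z_r+\kappa(\xi-\xi'-\rho_rz_r),\tag{6.1}$$

one for each ordered pair of distinct unknowns $\xi,\xi'\in X_{r-1}$. There are at most $2k^3$ forms, and the system is satisfied for large $t$.

A step of *length* $h$ on a form adds $h$ to $t$ and has the following further effects.

- A step on a principal form of level $r$ adds $h/k$ to $y_s$ and subtracts $h/k$ from $z_s$, for every $s>r$.
- A step on $y_r$ also adds $h$ to $z_r$ and subtracts $h$ from each member of $X_{r-1}$.
- A step on $z_r$ also subtracts $h$ from $y_r$ and adds $h$ to each member of $X_{r-1}$.
- A step on (6.1) subtracts $\epsilon h$ from $\xi$ and adds $3\kappa\epsilon h$ to $z_r$.

The direction attached to a form is its step of length $\frac12$. Then $|g_{ij}|\leqslant1$, and (1.2) takes steps of length $h=\omega M$. Here $M=U-\eta t$, where $U$ is the largest value of the forms, as long as this difference is positive.

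*The constant $\gamma$.* Put $\kappa=0$ for the moment. We claim that any non-zero non-negative combination of steps fails to increase one of the forms it uses. Auxiliary steps now increase no form, so it suffices to consider principal steps. We use induction on the highest level $r$ present, the case $r=0$ being clear.

Let $Y$ and $Z$ be the lengths spent on $y_r$ and $z_r$, and let $kW$ be the length spent on lower levels. Then $y_r$ changes by $W-Z$ and $z_r$ by $Y-W$, while the steps of level $r$ shift $X_{r-1}$ by $Z-Y$. Since

$$Y(W-Z)+Z(Y-W)+W(Z-Y)=0,$$

one of the three changes with a positive coefficient is non-positive. If it is the third, we apply the induction hypothesis. This proves the claim. Restoring $\kappa$ alters the rate of change of a form by at most $4\kappa$. Hence $\gamma\geqslant\frac12(\eta-4\kappa)=\eta/4$, as required.

*The iteration.* Start with $t=0$ and all members of $X_k$ equal to 1. We shall prove by induction that

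$$\eta t\leqslant U/2.\tag{6.2}$$

Assume this before each of the first $N$ steps, and consider these steps only. They satisfy $\omega U/2\leqslant h\leqslant\omega U$. A principal step leaves its own form unchanged, and an auxiliary step raises its own form by more than $\kappa\epsilon h$. So $U$ never decreases.

Let $\sigma_r=\max X_r-\min X_r$. If $z_r$ is selected, comparison with (6.1) shows that $\sigma_{r-1}\leqslant\rho_rU$. If (6.1) is selected, then $\xi-\xi'=\sigma_{r-1}\geqslant\rho_rz_r$, and therefore

$$\sigma_{r-1}\geqslant\rho_rU\geqslant\epsilon h.\tag{6.3}$$

In particular such a step does not change $\min X_{r-1}$.

A step on $y_r$ lowers all forms of lower level, and an auxiliary step raises them by at most $\kappa\epsilon h$. So the selected level can drop only directly after a step on some $z_r$.

*Runs.* An *$r$-run* is a maximal block of consecutive steps of level at most $r$. Let $U_0$ be the value of $U$ at its start, and call the increase $D$ of $U$ during the run its *rise*. The $(r-1)$-runs contained in it are its *inner runs*. Their rises add up to at most $D$.

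An $r$-run with $r\geqslant1$ begins at the starting point or directly after a step on some $z_s$ with $s>r$. At that moment $\sigma_r<\rho_rU_0\leqslant\omega U_0/(4k)$. By (6.3) its first step is principal. That step raises some member of $X_r$ by at least $\omega U_0/(2k)$. Consequently

$$D\geqslant\omega U_0/(4k),\qquad\text{and initially }\ \min X_r\geqslant U_0-D.\tag{6.4}$$

We claim that throughout an $r$-run

$$U_0-5rD\leqslant\xi\leqslant U_0+D\qquad(\xi\in X_r).\tag{6.5}$$

The upper bound is clear, and so is the case $r=0$. For $r\geqslant1$ consider $\min X_{r-1}+y_r+z_r$. Steps of level $r$ do not lower this sum. By induction, an inner run with rise $D'$ lowers it by at most $5(r-1)D'$. By (6.4) the sum is thus always at least $3(U_0-D)-5(r-1)D$. As each of its three terms is at most $U_0+D$, (6.5) follows.

*Length of the principal steps.* Let $\tau$ be the total length of the principal steps in an $r$-run, $r\geqslant1$. Write $\tau=\tau'+Y+Z$, where $\tau'$ belongs to the inner runs and $Y,Z$ to $y_r,z_r$. During the run $y_r$ changes by $\tau'/k-Z$, and $z_r$ changes by at least $Y-\tau'/k$. By (6.4) and (6.5) the first change is at least $-5rD$ and the second is at most $2D$. Hence

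$$\tau\leqslant(1+2/k)\,\tau'+7kD.\tag{6.6}$$

A single inner run of principal length $\tau''$ raises $y_r$ by $\tau''/k$. So (6.5) also gives

$$\tau''\leqslant6k^2D.\tag{6.7}$$

Put $K_1=6Qk^2$ and $K_r=(1+2/k)K_{r-1}+7k$. Then $K_k\leqslant e^2(6Q+\frac72)k^2\leqslant58Qk^2$. We claim that, for an $r$-run,

$$\tau\leqslant Q^r\omega U_0\quad\text{implies}\quad\tau\leqslant K_rD.\tag{6.8}$$

For $r=1$ this follows from (6.4). For $r>1$ we may assume $\tau>K_1D$. By (6.7) each inner run then has $\tau''\leqslant\tau/Q\leqslant Q^{r-1}\omega U_0$. The induction hypothesis gives $\tau'\leqslant K_{r-1}D$, and (6.6) proves (6.8).

The $N$ steps together form one $k$-run. Take an inner run of it, beginning with $U=U'$ and having rise $D'$. Applying (6.7) to the iteration cut off at the end of this inner run, we get $\tau''\leqslant6k^2(U'+D')$. If $D'\geqslant U'$, then $\tau''\leqslant K_1D'$. Otherwise $\tau''\leqslant12k^2U'\leqslant Q^{k-1}\omega U'$ by the hypothesis on $\lambda$, and (6.8) applies. In either case $\tau''\leqslant K_{k-1}D'$. By (6.6), all the principal steps together have length at most $58Qk^2U$.

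*Length of the auxiliary steps.* In an $r$-run with $r\geqslant2$ consider

$$\sum_{\xi\in X_{r-1}}(\xi-\min X_{r-1}).$$

This sum is at most $2kD$ at the start, and at most $2k(5r-4)D'$ after an inner run with rise $D'$. Principal steps of level $r$ leave it unchanged, and an auxiliary step of level $r$ lowers it by $\epsilon h$. So the auxiliary steps of level $r$ in the run have total length at most $10k^2D/\epsilon=80k^3D$. Summing over the $r$-runs, and then over $r$, gives at most $80k^4U$.

After $N$ steps we therefore have

$$t\leqslant(58Qk^2+80k^4)\,U\leqslant50Qk^4U,$$

which is (6.2). So (6.2) holds at every step. Each step has length at least $\omega/2$, and hence $M\geqslant\eta t\to\infty$. This completes the proof.

Letting $Q\to\infty$ with $k$ fixed, we see that the exponent $m$ in (4.1) cannot be replaced by $o(m^{1/3})$. Taking $Q=2$, we see that the other exponent cannot be replaced by $o(\gamma^{-1/4}/\log(1/\gamma))$. The same choice shows that a factor exponentially small in $m^{1/3}$ can be too large, although $1/\gamma$ is polynomial in $m$. In contrast with the exponent in (1.3), the exact orders of these two exponents are not determined here.
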